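# A Sharp Small-Noise Consistency Criterion for the Right-Invariant Fixed-Lag Smoother in Visual Inertial SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator that navigates without absolute positions drifts, and its covariance should say by how much. The right invariant fixed-lag smoother (FLS) is called consistent because marginalization preserves its unobservable directions. That algebraic fact does not show that the covariance matches the error. This paper determines when it does in visual inertial SLAM. We assume small Gaussian noise of scale $\sigma$, bounded feature tracks, smooth factors, accurate initial guesses, and uniform observability up to yaw and position.

Let the horizontal path of the first $k$ steps have principal spreads $L\ge W$ and root mean square distance $D$ from the current position. For $\sigma\to0$ and $\log k=o(\sigma^{-2})$, we prove that the error is asymptotically Gaussian, with a covariance that the smoother reports correctly, if and only if $\sigma\sqrt{k}\,L/W+\sigma D\to0$. Consistency thus lasts for $o(\sigma^{-2})$ steps in a room but only $o(\sigma^{-2/3})$ steps along a corridor. Under the same assumptions, a closed-form covariance inflation gives asymptotically at least nominal coverage for $o(\sigma^{-2})$ steps, whatever the shape of the path.

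## Introduction

Vehicles that navigate with cameras and an inertial measurement unit (IMU) use the estimated covariance to plan motion and to fuse other data. These sensors cannot observe absolute position or rotation about gravity (Jones and Soatto 2011), so errors accumulate in these four directions.

A FLS keeps its cost bounded by fixing the linearization of old factors. With traditional error coordinates, this creates false information about yaw (Dong-Si and Mourikis 2011). Huai et al. (2021) proved that with the right invariant error, all four directions remain in the nullspace of the linearized system. Their argument disregards noise, works to first order, and replaces two IMU Jacobians by identities. Lisus, Cohen, and Forbes (2023) extended the nullspace analysis to general sliding window estimators and to preintegrated IMU factors.

Both papers support the agreement between covariance and error by simulation. Proving it requires control of the linearization errors that marginalization makes permanent. These errors accumulate while the estimate drifts away from the truth.

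We carry out this analysis for the nonlinear smoother, using the nullspace property as one ingredient. Under the regularity, uniform observability and initialization assumptions (A1)–(A5) below, our contributions are as follows.

- We bound the distance of the error from a Gaussian vector, and the distance of the reported covariance from that vector's covariance. The bounds account for all the approximations listed above.
- We give a necessary and sufficient condition for consistency as $\sigma\to0$ with $\log k=o(\sigma^{-2})$. To our knowledge, this is the first such statistical criterion for a FLS. We also show that the normalized estimation error squared (NEES) can diverge although the nullspace is preserved exactly.
- We give an inflation of the output covariance that prevents overconfidence, asymptotically, for $k=o(\sigma^{-2})$ on paths of any shape.

We first review earlier work, then define the smoother, state the results, and apply them to typical trajectories. All proofs are in the supplementary material.

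## Related Work

Most remedies for inconsistency aim to preserve the unobservable subspace. They include first estimate Jacobians (Huang, Mourikis, and Roumeliotis 2010; Dong-Si and Mourikis 2011) and invariant errors (Barrau and Bonnabel 2015). Song, Zhao, and Huang (2024) give necessary and sufficient conditions for a class of filters to preserve this subspace. Tian, He, and Hao (2025) follow it through individual estimation steps, and Cohen, Korotkine, and Forbes (2026) analyze it for anchored landmarks. The works closest to ours are Huai et al. (2021) and Lisus, Cohen, and Forbes (2023). All these results concern the subspace rather than the distribution of the error.

A second line of work studies compounded pose errors. Long et al. (2012) showed that a Gaussian in exponential coordinates fits dead reckoning errors well. Knuth and Barooah (2013) bounded the bias and variance of position and showed that the bias depends on the path. Higher order covariance formulas are given by Barfoot and Furgale (2014), and for correlated poses in arXiv:2612.08074. Our inflation follows their idea of adding products of covariance blocks. These works take the law of the individual pose errors as given, whereas we must derive it for a smoother. Seo, Lee, and Sim (2026) bound the distributional error of a single linearized inference step.

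Small-noise analysis of extended Kalman filters is classical (Picard 1991). Our proof also borrows relative coordinates from bundle adjustment (Sibley et al. 2009), the decay of inverses of band matrices (Demko, Moss, and Smith 1984), and the fourth moment test for Gaussian polynomials (Nualart and Peccati 2005).

## Methodology

This section formulates the problem and the smoother, lists the assumptions, and states the two theorems.

### Visual Inertial SLAM Formulation

**State Variables.** The state $x_j\in SE_2(3)\times\mathbb R^6$ at step $j=1,\dots,k$ consists of orientation, velocity, position $p_j$, and IMU biases. The world $z$-axis is vertical. Landmarks have inverse depth coordinates in an anchor camera frame. *Block* $j$ consists of $x_j$ and the landmarks inserted at step $j$.

The right invariant error of the current estimate is the principal logarithm
$$\xi=\log(\hat x_kx_k^{-1})\in\mathbb R^{15}.\tag{1}$$

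Let $G$ be the group of translations and rotations about the vertical, acting on states from the left. Split $\mathbb R^{15}=\mathfrak g\oplus\mathfrak s$, where $\mathfrak g$ holds yaw and position, and $\mathfrak s$ holds tilt, velocity and biases. If $g\in G$ has rotation $R$ and translation $u$, then
$$\mathrm{Ad}_g(\varphi,v,p,b)=(R\varphi,\;Rv,\;Rp+u\times R\varphi,\;b).\tag{2}$$

**Measurements.** The factors are a prior on $x_1$, IMU factors including the bias random walk, and reprojection factors. Factor $a$ is created at step $t_a$ and is corrupted by noise $\sigma n_a$. The $n_a$ are independent standard Gaussian vectors, and residuals are whitened for $\sigma=1$. As in a Monte Carlo test, the true poses, velocities, landmarks and list of factors are deterministic.

### Right Invariant Fixed-Lag Smoother

**Factor Linearization.** The smoother stores a whitened residual $r_a$ and Jacobian $J_a$ for each factor. At step $t$ it appends block $t$ with an initial guess. It then runs between one and $K$ iterations, where $K$ is a fixed integer. Each iteration has three phases.

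1. Linearize the new factors at the current estimate, and relinearize any subset of those with $t_a\ge t-K$.
2. Solve
$$\delta=\arg\min_\delta\sum_a|r_a+J_a\delta|^2.\tag{3}$$
3. Replace $\hat x_j$ by $\exp(\delta_j)\hat x_j$, update the landmarks additively, and replace every $r_a$ by $r_a+J_a\delta$.

**Factor Marginalization.** A variable whose factors will never be linearized again can be eliminated from (3) by a Schur complement. This changes neither the other estimates nor their covariance, and it gives the usual FLS. For the analysis we keep all variables. Recomputing the offset in the marginalization prior as a logarithm, as Huai et al. do, is also covered (Section A.3).

With $J$ the stacked Jacobian, the *reported covariance* $\hat P$ is the $x_k$ block of $\sigma^2(J^\top J)^{-1}$. The *ideal covariance* $P$ is defined in the same way from $J^0$, the Jacobian at the true values with noise-free data.

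**Relative Errors.** Let $\tau_j\in G$ be the translation by $p_j$. An estimate near the orbit $Gx_j$ determines $h_j\in G$ and a small $\mu_j\in\mathfrak s$ through the first equation below. We set
$$\hat x_j=h_j\exp(\mu_j)\tau_j^{-1}x_j,\qquad E_j=h_j\tau_j^{-1},\qquad \epsilon_j=\tau_j^{-1}E_{j-1}^{-1}E_j\tau_j,\tag{4}$$
with $E_0=I$. Thus $E_j$ is the accumulated drift and $\epsilon_j$ is its increment. We read the yaw angle and translation of $\epsilon_j$ as a vector in $\mathfrak g$. The *relative error* $e_j$ stacks $\epsilon_j$, $\mu_j$ and the landmark errors of block $j$.

The corresponding change of tangent coordinates is the invertible map $\delta=Ty$ given by
$$\delta_j=\sum_{l\le j}\mathrm{Ad}_{h_l}y_l^{\mathfrak g}+\mathrm{Ad}_{h_j}y_j^{\mathfrak s}\tag{5}$$
on states and by the identity on landmarks. Put $H=JT$. Let $\tilde J_a$ be $J_a$ with the columns of each $x_j$ multiplied on the right by $\mathrm{Ad}_{h_j}$. A superscript $0$ on these matrices means evaluation at the truth without noise, where $h_j=\tau_j$.

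**Assumptions.** The following hold with the same constant $K$.

- **(A1) Bounded window.** Each step adds at most $K$ landmarks and $K$ factors. Factor $a$ involves only blocks $t_a-K,\dots,t_a$, and $\dim n_a\le K$. Also $|p_j-p_{j-1}|\le K$.
- **(A2) Nullspace.** Let $N$ span the perturbations that give all states the same vector in $\mathfrak g$ and leave the landmarks fixed. Every factor except the prior has $J_aN=0$ at every linearization point.
- **(A3) Smooth, correctly weighted factors.** For a suitable square root of the weight, a freshly linearized pair $(r_a,\tilde J_a)$ is a deterministic function of $\sigma n_a$ and $e_{t_a-K},\dots,e_{t_a}$. Its $C^2$ norm is at most $K$ on the ball of radius $1/K$. At the origin, $r_a=0$, $J_a$ is the true derivative of $r_a$, and $B_a=\partial r_a/\partial(\sigma n_a)$ has orthonormal rows.
- **(A4) Uniform observability.** At every step, $|H^0y|\ge|y|/K$ for all $y$.
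- **(A5) Initial guesses.** Let $\rho=\max_{t-K\le j<t}|e_j|+\sigma\max_{t-K\le t_a\le t}|n_a|$. If $\rho\le1/K$, the initial guess for block $t$ has $|e_t|\le K\rho$.

Assumption (A2) is the property proved by Huai et al. Their IMU Jacobian is $[-\Phi\;\;I]$, where we take $\Phi$ to be the derivative of the propagation. Propagation commutes with $G$, so $\Phi$ fixes $\mathfrak g$. Reprojection residuals and preintegrated residuals (Forster et al. 2017) are invariant under $G$, so their exact Jacobians also satisfy (A2).

The same symmetry lets us evaluate each factor in the frame $h_{t_a}$. Hence (A3) holds for either IMU factor if speeds and IMU signals are bounded, noise covariances are uniformly nondegenerate, and landmarks stay uniformly inside the field of view at depths bounded away from zero.

IMU propagation and triangulation with parallax bounded below give (A5). Assumption (A4) is a quantitative excitation condition, which Section E verifies for a stereo rig.

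### Consistency Property

Let $q_j$ be the horizontal part of $p_j$, and let $\bar q$ be the mean of $q_1,\dots,q_k$. Let $L^2\ge W^2$ be the eigenvalues of
$$I_2+\frac1k\sum_j(q_j-\bar q)(q_j-\bar q)^\top .$$
Define
$$D^2=1+\frac1k\sum_j|q_j-q_k|^2,\qquad s=\sigma\sqrt k,\qquad \varepsilon=\frac{sL}{W}+\sigma D.\tag{6}$$

In a *sequence of problems*, $\sigma\to0$ and $K$ is fixed, while $k$ and the trajectory may vary. We call the smoother *consistent* along the sequence if there are deterministic matrices $P_*\succ0$ such that
$$P_*^{-1/2}\xi\Rightarrow\mathcal N(0,I_{15}),\qquad P_*^{-1/2}\hat PP_*^{-1/2}\to I\ \text{ in probability}.\tag{7}$$
The NEES $\xi^\top\hat P^{-1}\xi$ then tends in law to $\chi^2_{15}$, and the NEES of the pose components tends to $\chi^2_6$.

Write $\|v\|_P=|P^{-1/2}v|$. The notation $Y=O_P(\rho)$ is used in a uniform sense. It means that for every $\eta>0$ there are $C_\eta,c_\eta>0$, depending only on $K$ and $\eta$, such that $\Pr(|Y|>C_\eta\rho)\le\eta$ whenever $s\le c_\eta$. If an iteration breaks down, the estimate and covariance may be defined arbitrarily.

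**Theorem 1.** *Assume (A1)–(A5).*

*(a) There is a linear function $\xi^0\sim\mathcal N(0,P)$ of the noise such that*
$$\|\xi-\xi^0\|_P=O_P(\varepsilon),\qquad \|P^{-1/2}\hat PP^{-1/2}-I\|=O_P(\varepsilon+\varepsilon^2).\tag{8}$$

*(b) Along any sequence of problems with $\sigma^2\log k\to0$, the smoother is consistent if and only if $\varepsilon\to0$. In that case one can take $P_*=P$.*

*(c) Along any sequence with $s\to0$ and $\sigma D\to\infty$, the pose NEES tends to infinity in probability.*

The two terms of $\varepsilon$ come from two quadratic errors. Yaw errors made at different places combine into a displacement of order $s^2L$ along the long axis of the path. The ideal standard deviation in that direction is of order $sW$. The current tilt error combines with the horizontal drift into a vertical component of $\xi$ of order $s\sigma D$, against a standard deviation of order $s$. The nullspace detects neither effect.

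### Covariance Inflation

Both effects can be estimated from $\hat P$. Let $\hat\tau$ be the translation by the estimated position $\hat p_k$, and put $S=\mathrm{Ad}_{\hat\tau}^{-1}\hat P\,\mathrm{Ad}_{\hat\tau}^{-\top}$. With subscripts $\theta,\psi,q$ for yaw, tilt and horizontal position, define
$$\gamma_h=S_{\theta\theta}\operatorname{tr}S_{qq}-|S_{q\theta}|^2,\qquad \gamma_z=\operatorname{tr}S_{\psi\psi}\,\operatorname{tr}S_{qq}.\tag{9}$$
Let $\Gamma$ equal $\operatorname{diag}(\gamma_h,\gamma_h,\gamma_z)$ on the position block and zero elsewhere. We report $\hat P^+=\hat P+\kappa\Gamma$ for a deterministic gain $\kappa$. This takes constant time and is not fed back into the smoother.

**Theorem 2.** *Assume (A1)–(A5). Along any sequence of problems with $\sigma^2k\to0$ and $\kappa\to\infty$, however slowly,*
$$\limsup\Pr\big(\xi^\top(\hat P^+)^{-1}\xi>r\big)\le\Pr(\chi^2_{15}>r)\qquad\text{for all }r>0 .$$
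*With probability tending to one, $\gamma_h$ and $\gamma_z$ are within constant factors of $s^4L^2$ and $s^2\sigma^2D^2$. If also $\kappa\varepsilon^2\to0$, the smoother reporting $\hat P^+$ is consistent.*

For $L\ge2$, these two sizes are the orders of the variances of the two quadratic errors (Lemma 4). The added variance therefore exceeds the neglected one by only a factor $O(\kappa)$.

## Results for Typical Trajectories

Theorem 1(b) gives the following horizons for motion at constant speed under (A1)–(A5).

| Path | Orders of $L,\ W,\ D$ | Consistent exactly when |
|---|---|---|
| Inside a fixed room | $1,\ 1,\ 1$ | $k=o(\sigma^{-2})$ |
| Sweep of a square with fixed lane spacing | $\sqrt k,\ \sqrt k,\ \sqrt k$ | $k=o(\sigma^{-2})$ |
| One lap of a large circle | $k,\ k,\ k$ | $k=o(\sigma^{-1})$ |
| Straight corridor | $k,\ 1,\ k$ | $k=o(\sigma^{-2/3})$ |
| Laps of a rounded $k^u\times k^v$ rectangle, $0\le v\le u\le1$ | $k^u,\ k^v,\ k^u$ | $k=o(\sigma^{-1/\max(u,\,1/2+u-v)})$ |

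Every exponent in $[2/3,2]$ occurs. Since $s\le\varepsilon\le C\sigma k^{3/2}$, no other exponent does.

The simulation of Huai et al. stays within four walls, which is the most favorable case. On the circle and in the corridor, the pose NEES diverges for $\sigma^{-1}\ll k\ll\sigma^{-2}$, while Theorem 2 still applies. The horizons are the same for both IMU factors, so exact Jacobians do not lengthen them.

## Conclusion

Under (A1)–(A5), small noise and $\log k=o(\sigma^{-2})$, the single quantity $\varepsilon$ decides whether the right invariant FLS is consistent. An inflation computed from the reported covariance gives asymptotically valid confidence ellipsoids as long as the yaw uncertainty is small.

The constants are not explicit, and we report no experiments. A failure of (7) need not be visible in the scalar NEES, whose divergence we prove only in case (c). Loop closures, loss of excitation, and the choice of $\kappa$ at a given noise level remain to be studied.

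---

# Supplementary Material

This supplement establishes the following.

- Each relative error equals that of the ideal linear batch estimator, up to a second order term that does not grow with time (Section A).
- The accumulated error is a Gaussian vector plus two explicit quadratic terms and a small remainder (Section B).
- These facts imply Theorems 1 and 2 (Sections C and D).
- A stereo rig can satisfy (A4) on any path with bounded speed and acceleration (Section E).

The positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$. Matrix norms are operator norms unless stated otherwise. For a random variable, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

## A. The Smoother in Relative Coordinates

### A.1. Local Structure

Suppose that all $|e_j|\le c$. By (4), $h_{j-1}^{-1}h_j=\tau_{j-1}^{-1}\tau_j\epsilon_j$. With (2) and (A1), this gives $\|\mathrm{Ad}_{h_j^{-1}h_l}\|\le C(1+|j-l|)$.

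Let $\tilde\delta_j$ be block $j$ of $\delta=Ty$, with $\mathrm{Ad}_{h_j}^{-1}$ applied to its state part. That part equals
$$\sum_{l\le j}\mathrm{Ad}_{h_j^{-1}h_l}\,y_l^{\mathfrak g}+y_j^{\mathfrak s}.\tag{10}$$
Conversely, $y_j^{\mathfrak g}=\tilde\delta_j^{\mathfrak g}-\mathrm{Ad}_{h_j^{-1}h_{j-1}}\tilde\delta_{j-1}^{\mathfrak g}$. So $|y_j|\le C\Delta_j$, where $\Delta_j=|\tilde\delta_{j-1}|+|\tilde\delta_j|$. Terms with index $0$ are omitted.

**Band structure.** The terms with $l<t_a-K$ in (5) add the same element of $\mathfrak g$ to all states of factor $a$. By (A2), $J_a$ annihilates them, however long ago it was computed. For the prior there are no such terms. Hence $H_a=J_aT$ is supported on blocks $t_a-K,\dots,t_a$, and
$$H_a=\tilde J_aU_a.\tag{11}$$
Here $U_a$ is obtained by truncating (10). It is a smooth function of the $\epsilon_j$ in these blocks, with uniformly bounded values and derivatives. This is where the result of Huai et al. enters.

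**Updates.** Phase 3 replaces $h_j\exp(\mu_j)$ by $h_j\exp(\tilde\delta_j)\exp(\mu_j)$, using the state part of $\tilde\delta_j$. So $e_j^{\rm new}$ is a uniformly smooth function of $e_{j-1},e_j,\tilde\delta_{j-1},\tilde\delta_j$. It equals $e_j$ when $\tilde\delta=0$. At $e=0$, its linear part in $\tilde\delta$ is $y_j$, by (4) and the formula for $y_j^{\mathfrak g}$. For $\Delta_j\le c$, Taylor's theorem gives
$$h_j^{-1}h_j^{\rm new}=I+O(\Delta_j),\qquad e_j^{\rm new}=e_j+y_j+O\big(\Delta_j(\Delta_j+|e_{j-1}|+|e_j|)\big).\tag{12}$$

**Decay.** Suppose $H$ has the above band structure and $\|H-H^0\|\le1/(2K)$. By (A1), (A3) and (A4), $cI\preceq H^\top H\preceq CI$. Expand
$$(H^\top H)^{-1}=C^{-1}\sum_{n\ge0}(I-H^\top H/C)^n.$$
The $n$th power has bandwidth at most $nK$ and norm at most $(1-c/C)^n$. So there is $\lambda\in(0,1)$, depending only on $K$, such that
$$\|[(H^\top H)^{-1}]_{jl}\|\le C\lambda^{|j-l|}.\tag{13}$$

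### A.2. Effect of Linearization and Marginalization

Stack the vectors $\nu_a=B_an_a$ into $\nu$, which is standard Gaussian. Put
$$\Sigma=(H^{0\top}H^0)^{-1},\qquad e^0=-\sigma\Sigma H^{0\top}\nu\sim\mathcal N(0,\sigma^2\Sigma).$$
We measure the noise near step $j$ by
$$m_j=\max_a\frac{1+|n_a|}{1+|t_a-j|}.$$
Then $1\le m_l\le(1+|j-l|)m_j$. Bounding the maximum by a sum shows that each moment of $m_j$ is bounded uniformly in $j$ and $k$. For a small constant $c_0$, the event $\mathcal E=\{\sigma\max_jm_j\le c_0\}$ has probability at least $1-Cke^{-c/\sigma^2}$.

**Lemma 1.** *On $\mathcal E$, all iterations are well defined. After the last one, $\hat\Sigma=(H^\top H)^{-1}\asymp I$, and*
$$|e_j^0|\le C\sigma m_j,\qquad|e_j-e_j^0|\le C\sigma^2m_j^2,\qquad\|\hat\Sigma-\Sigma\|\le C\sigma\max_jm_j.\tag{14}$$

*Proof.* We show by induction over iterations that an iteration at step $t$ satisfies, for all $j\le t$,
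$$\Delta_j\le B\sigma m_t\lambda^{t-j},\qquad |e_j|\le A\sigma m_j\ \text{ after the update}.\tag{15}$$
We choose $A$ first, then $B$, then $c_0$. Subscripts on constants show their dependence on $A$ and $B$. Write $m_a=m_{t_a}$.

*Stored factors stay accurate.* Suppose (15) holds for all earlier iterations. By (A5), every estimate so far, including the initial guesses, has $|e_j|\le C_A\sigma m_j$.

Define the defect $d_a=r_a-\sigma\nu_a-H_a^0e$. Just after factor $a$ is linearized, (A3) gives
$$\|\tilde J_a-\tilde J_a^0\|\le C_A\sigma m_a,\qquad |d_a|\le C_A\sigma^2m_a^2.$$
Let $\Delta_{(a)}$ be the maximum of $\Delta_j$ over $t_a-K\le j\le t_a$. Its sum over the subsequent iterations performed so far is at most
$$KB\sigma\sum_{t'\ge t_a}m_{t'}\lambda^{t'-t_a}\le CB\sigma m_a.$$
By (12), each of these iterations multiplies $\tilde J_a$ on the right by $I+O(\Delta_{(a)})$. With (11), this gives the first bound in
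$$\|H_a-H_a^0\|\le C_{AB}\sigma m_a,\qquad|d_a|\le C_{AB}\sigma^2m_a^2.\tag{16}$$
Each iteration changes $d_a$ by $(H_a-H_a^0)y-H_a^0(e^{\rm new}-e-y)$. By (12), this has norm at most $C_{AB}\sigma m_a\Delta_{(a)}$. Summing gives the second bound.

The bounds (16) hold both before and after phase 1 of the current iteration. For small $c_0$ they imply
$$\|H-H^0\|\le1/(2K),\qquad\|H_a\|\le C,\qquad|r_a|\le C_A\sigma m_a.$$

*The update decays into the past.* The previous iteration left $J^\top r=0$, and hence $H^\top r=0$. Phase 1 adds or changes only boundedly many factors, all with $t_a\ge t-K$. So $H^\top r$ is now supported on blocks $j\ge t-2K$ and has norm at most $C_A\sigma m_t$.

By (13), the update $y=-(H^\top H)^{-1}H^\top r$ satisfies $|y_l|\le C_A\sigma m_t\lambda^{t-l}$. By (10),
$$|\tilde\delta_j|\le C_A\sigma m_t\sum_{l\le j}(1+j-l)\lambda^{t-l}\le C_A'\sigma m_t\lambda^{t-j}.$$
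This proves the first half of (15), with $B$ depending only on $A$ and $K$.

*The new error is nearly linear.* By (12), the updated error satisfies $|e_j|\le C_{AB}\sigma m_j$. The argument for (16) now extends through this update, and it also gives $|r_a|\le C_{AB}\sigma m_a$. The normal equations $H^\top r=0$ hold again, and they read
$$H^{0\top}H^0e=-\sigma H^{0\top}\nu-H^{0\top}d-(H-H^0)^\top r.$$
Block $j$ of the last two terms has norm at most $C_{AB}\sigma^2m_j^2$.

Apply (13) to $H^0$ and use $m_l\le(1+|j-l|)m_j$. With $e^0$ formed from the factors up to step $t$, we obtain
$$|e_j^0|\le C_0\sigma m_j,\qquad |e_j-e_j^0|\le C_{AB}\sigma^2m_j^2,$$
where $C_0$ depends only on $K$. Taking $A=C_0+1$ and $c_0\le1/C_{AB}$ closes the induction. The claims about $\hat\Sigma$ follow from (16). ∎

### A.3. Logarithmic Offsets

An implementation may recompute the displacement of a window variable from an old linearization point as a logarithm, instead of adding up the updates. Before an iteration, this adds $J_a(\log(e^\delta e^o)-\delta-o)$ to a stored residual. Here $o$ is the previous displacement and $\delta$ is the last update.

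Only factors touching the window are affected, each boundedly many times. In the frames $h_j$, both $o$ and $\delta$ are at most $C_{AB}\sigma m_a$, so the added term is at most $C_{AB}\sigma^2m_a^2$. If we count it as part of phase 1, then (16) and the rest of the proof are unchanged.

## B. The Accumulated Error

In this section $s\le1$. When $s$ is small, $\mathcal E$ has probability close to one, so we work on $\mathcal E$. Sums of remainders are bounded by taking expectations and applying the Cauchy–Schwarz and Markov inequalities.

### B.1. The Ideal Covariance

A fixed change of world frame in $G$ multiplies $\xi$ by an adjoint matrix and transforms all covariances accordingly. It only rotates the relative coordinates. We may therefore assume that $\bar q=0$ and that the long axis of the path is the $x$-axis.

Identify the horizontal plane with $\mathbb C$. Then $D^2=L^2+W^2-1+|q_k|^2$, and
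$$\sum_j(1+|q_j|)^2\le4kL^2,\qquad \max(L,|q_k|)\le D,\qquad \sigma D\le2sL.$$

Write elements of $\mathfrak g$ as $(\alpha,\beta,\zeta)\in\mathbb R\times\mathbb C\times\mathbb R$, for yaw, horizontal position and height. By (2),
$$\mathrm{Ad}_{\tau_j}(\alpha,\beta,\zeta)=(\alpha,\beta-i\alpha q_j,\zeta).$$

Let $M$ and $\hat M$ be the $x_k$ rows of $T^0$ and of the final $T$. Then
$$P=\sigma^2M\Sigma M^\top,\qquad\hat P=\sigma^2\hat M\hat\Sigma\hat M^\top,\qquad\xi^0:=Me^0\sim\mathcal N(0,P).$$
Every $v\in\mathbb R^{15}$ is uniquely $(\alpha,\beta,\zeta)+\mathrm{Ad}_{\tau_k}\mu$ with $\mu\in\mathfrak s$. In these coordinates, $MM^\top=\operatorname{diag}(k,kW^2,kL^2,k,I_{11})$. Since $\Sigma\asymp I$,
$$\|v\|_P\asymp\frac1s\Big(|\alpha|+\frac{|\operatorname{Re}\beta|}{W}+\frac{|\operatorname{Im}\beta|}{L}+|\zeta|\Big)+\frac{|\mu|}{\sigma}.\tag{17}$$

### B.2. Gaussian Sums

Write $\epsilon_j=(\alpha_j,\beta_j,\zeta_j)$ and $\theta_j=\sum_{l\le j}\alpha_l$. A superscript $0$ denotes the same quantity formed from $e^0$. A prime denotes the difference, as in $\alpha_j'=\alpha_j-\alpha_j^0$. Put
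$$\omega_j=\beta_j^0-i\alpha_j^0q_j,\qquad\Omega=\sum_{j\le k}\omega_j,\qquad V_n=\sum_{j\le n}e^{i\theta_{j-1}^0}\omega_j.$$
Then $\|\theta_j^0\|_2\le Cs$ and $\|\Omega\|_2\le CsL$.

**Lemma 2.** *For all $n\le k$,*
$$\|V_n\|_2\le CsL,\qquad\Big\|\sum_j\theta^0_{j-1}\omega_j\Big\|_2\le Cs^2L,\qquad\Big\|V_k-\Omega-i\sum_j\theta_{j-1}^0\omega_j\Big\|_2\le Cs^3L.\tag{18}$$
*Also $\|\sum_j\theta_{j-1}^0\beta_j^0\|_2\le Cs^2$.*

*Proof.* Put $w_j=1+|q_j|$. By (13),
$$|\mathbb E\,\omega_j\bar\omega_l|\le C\sigma^2w_jw_l\lambda^{|j-l|},\qquad|\mathbb E\,\omega_j\theta_l^0|\le C\sigma^2w_j.$$
For centered jointly Gaussian variables and smooth $F$ with polynomially bounded derivatives, two integrations by parts give
$$\mathbb E[UU'F(\Theta)]=\mathbb E[UU']\,\mathbb EF+\sum_{m,m'}\mathbb E[U\Theta_m]\,\mathbb E[U'\Theta_{m'}]\,\mathbb E\,\partial_m\partial_{m'}F.$$
Apply this with $U=\omega_j$, $U'=\bar\omega_l$ and $F=f(\theta_{j-1}^0)\overline{f(\theta_{l-1}^0)}$, and sum over $j,l\le n$. Writing $F_m=\max_j\|f^{(m)}(\theta_j^0)\|_2$, we get
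$$\Big\|\sum_{j\le n}f(\theta^0_{j-1})\omega_j\Big\|_2^2\le Cs^2L^2\big(F_0^2+s^2F_1^2+s^2F_0F_2\big).$$
For $f=e^{i\theta}$, $f=\theta$ and $f=e^{i\theta}-1-i\theta$, the triple $(F_0,F_1,F_2)$ is bounded by a constant times $(1,1,1)$, $(s,1,0)$ and $(s^2,s,1)$, respectively. This proves (18). For the last claim, use $\beta_j^0$ in place of $\omega_j$, with $w_j=1$. ∎

### B.3. The Drift

By (4), $E_j=E_{j-1}\tau_j\epsilon_j\tau_j^{-1}$. So $E_j$ has yaw $\theta_j$, vertical translation $z_j=\sum_{l\le j}\zeta_l$, and horizontal translation
$$u_j=\sum_{l\le j}e^{i\theta_{l-1}}\big(\beta_l+(1-e^{i\alpha_l})q_l\big)=\sum_{l\le j}e^{i\theta_{l-1}}(\omega_l+\chi_l).\tag{19}$$
By Lemma 1, the remainder $\chi_l$ defined here satisfies
$$\chi_l=\tfrac12(\alpha_l^0)^2q_l+\beta_l'-i\alpha_l'q_l+O(\sigma^3m_l^3|q_l|),\qquad|\chi_l|\le C\sigma^2m_l^2(1+|q_l|).\tag{20}$$
Lemmas 1 and 2 give
$$\begin{aligned}
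\sum_l|\epsilon_l'|&=O_P(s^2),&\sum_l|\alpha_l'||V_l|&=O_P(s^3L),\\
\sum_l|\chi_l|&=O_P(s^2L),&\sum_l|\theta_{l-1}||\chi_l|&=O_P(s^3L).
\end{aligned}\tag{21}$$

Summation by parts yields
$$\sum_{l\le j}e^{i\theta_{l-1}}\omega_l=V_j+\sum_{l<j}\big(e^{i\theta_l'}-e^{i\theta'_{l-1}}\big)(V_j-V_l).\tag{22}$$
Therefore
$$|u_j|\le(1+O_P(s^2))|V_j|+O_P(s^2L),\qquad |\theta_j|\le|\theta_j^0|+O_P(s^2),$$
where the $O_P$ terms do not depend on $j$. The estimated horizontal position is $\hat q_j=e^{i\theta_j}q_j+u_j$, so
$$\frac1k\sum_j\big(\theta_j^2+|\hat q_j-q_j|^2\big)=O_P(s^2L^2).\tag{23}$$

For $j=k$, equations (18)–(22) give
$$u_k=\Omega+i\sum_j\theta_{j-1}^0\omega_j+\tfrac12\sum_j(\alpha_j^0)^2q_j+Z+O_P(s^3L),$$
where $Z=\sum_j(\beta_j'-i\alpha_j'q_j)$. By Lemma 1, $\operatorname{Re}Z=O_P(s^2W)$ and $\operatorname{Im}Z=O_P(s^2L)$. In particular $u_k=\Omega+O_P(s^2L)$, and
$$\hat q_k-q_k=\tilde q+O_P(s^2D),\qquad\tilde q:=\sum_j\big(\beta_j^0+i\alpha_j^0(q_k-q_j)\big),\qquad\|\tilde q\|_2\le CsD.\tag{24}$$

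We have $\log E_k=(\theta_k,\phi(\theta_k)u_k,z_k)$, where
$$\phi(\theta)=\frac{i\theta}{e^{i\theta}-1}=1-\frac{i\theta}2+O(\theta^2).$$
Hence $\phi(\theta_k)u_k=u_k-\frac i2\theta_k^0\Omega+O_P(s^3L)$. Substituting the definition of $\omega_j$ into the quadratic terms gives
$$i\sum_j\theta_{j-1}^0\omega_j+\tfrac12\sum_j(\alpha_j^0)^2q_j-\tfrac i2\theta_k^0\Omega=Q+i\sum_j\big(\theta^0_{j-1}-\tfrac12\theta_k^0\big)\beta_j^0,$$
with
$$Q=\tfrac12\sum_{l<j}\alpha_l^0\alpha_j^0(q_j-q_l).$$
By Lemma 2, the sum involving $\beta_j^0$ has $\|\cdot\|_2\le Cs^2$, and $\|Q\|_2\le Cs^2L$.

Put $Q_h=\operatorname{Re}Q$, and let $\mathsf e_x,\mathsf e_z\in\mathbb R^{15}$ be the unit position vectors. Using (17), we conclude that
$$\log E_k=(\theta_k^0,\Omega,z_k^0)+Q_h\mathsf e_x+R_0+R_h,\tag{25}$$
where $\|R_0\|_P=O_P(s)$ and $R_h$ is a horizontal position vector of size $O_P(s^3L)$. The term $R_0$ collects $\theta_k'$, $z_k'$, $Z$, $\operatorname{Im}Q$ and the sum involving $\beta_j^0$.

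### B.4. The Right Invariant Error

Let $\psi$ be the tilt component of $\mu_k$. Viewing horizontal vectors as complex numbers, define
$$Q_z=-\tfrac12\operatorname{Im}\big(\overline{\psi^0}\,\tilde q\big).$$

**Lemma 3.** *We have*
$$\xi=\xi^0+Q_h\mathsf e_x+Q_z\mathsf e_z+R_0+R_h+R_z.$$
*Here $\|R_0\|_P=O_P(s)$, $R_h$ is a horizontal position vector of size $O_P(s^3L)$, and $R_z$ is a vertical position vector of size $O_P(s^2\sigma D)$.*

*Proof.* The element $\tilde E=\tau_k^{-1}E_k\tau_k$ has rotation $R$ by the angle $\theta_k$ and translation $\tilde p=\hat p_k-p_k$. By (24), $|\tilde p|=O_P(sD)$. The vertical part of $\tilde p$ is $z_k=O_P(s)$.

By (4), $\mathrm{Ad}_{\tau_k}^{-1}\xi=\log(\tilde E\exp\mu_k)$. This group element has rotation $R\exp(\psi_\times)$ and position $\tilde p$. Its rotation vector is $\varphi=\varphi_0+\psi+O(|\theta_k||\psi|)$, where $\varphi_0=(0,0,\theta_k)$.

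The logarithm on $SE_2(3)$ multiplies velocity and position by the inverse left Jacobian of $SO(3)$. This is the smooth function $\mathcal J^{-1}(\varphi)=I-\frac12\varphi_\times+O(|\varphi|^2)$. Thus
$$\mathcal J^{-1}(\varphi)\tilde p=\mathcal J^{-1}(\varphi_0)\tilde p-\tfrac12\psi\times\tilde p+O\big((|\theta_k|+|\psi|)|\psi||\tilde p|\big).$$
Since $\mu_k=\mu_k^0+O_P(\sigma^2)$ and $\sigma\le s$, it follows that
$$\mathrm{Ad}_{\tau_k}^{-1}\xi=\log\tilde E+\mu_k^0+\big(0,0,-\tfrac12\psi^0\times\tilde p,0\big)+R'.\tag{26}$$
The position part of $R'$ is $O_P(s^2\sigma D)$, and its other parts are $O_P(s\sigma)$.

Apply $\mathrm{Ad}_{\tau_k}$, which fixes position vectors and maps $\log\tilde E$ to $\log E_k$. Every $\mathrm{Ad}_{\tau_k}v$ equals $My$ for some $y$ with $|y|=|v|$, so $\|\mathrm{Ad}_{\tau_k}v\|_P\le C|v|/\sigma$. The non-position parts of $R'$ therefore go into $R_0$. Its position part goes into $R_h+R_z$, because $\sigma D\le2sL$.

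By (24), the vertical part of $-\frac12\psi^0\times\tilde p$ is $Q_z+O_P(s^2\sigma D)$. Its horizontal part is $O_P(\sigma s)$ and goes into $R_0$. Now use (25). ∎

**Lemma 4.** *Write $e^0=\sigma\Sigma^{1/2}g$ with $g$ standard Gaussian. Write $Q_h=g^\top A_hg$ and $Q_z=g^\top A_zg$ with $A_h,A_z$ symmetric. Then $\|A_z\|\asymp\|Q_z\|_2\asymp s\sigma D$. If $L\ge2$, then also $\|A_h\|\asymp\|Q_h\|_2\asymp s^2L$.*

*Proof.* The upper bounds on $\|Q_h\|_2$ and $\|Q_z\|_2$ follow from Section B.3. Also $\operatorname{Var}(g^\top Ag)\ge2\|A\|^2$. Since $\Sigma\asymp I$, it remains to show that the coefficient matrices with respect to $e^0$ have norms at least $ckL$ and $c\sqrt kD$.

The matrix of $Q_h$ contains the submatrix $\frac14\operatorname{Re}(q_j-q_l)$, $l\le k/2<j$, which has rank at most two. The sums of $\operatorname{Re}q$ over the two halves are opposite, so
$$\sum_{l\le k/2<j}(\operatorname{Re}q_j-\operatorname{Re}q_l)^2\ge\lfloor k/2\rfloor\,k(L^2-1).$$
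Hence its norm is at least $ckL$ when $L\ge2$.

The form $Q_z$ is bilinear in the two tilt coordinates and the separate coordinates $(\alpha_j^0,\beta_j^0)$. Its matrix has rank at most four. Its squared Frobenius norm is of order $\sum_j(2+|q_k-q_j|^2)\asymp kD^2$. ∎

### B.5. The Reported Covariance

On $\mathfrak g$, the difference $\mathrm{Ad}_{h_j}-\mathrm{Ad}_{\tau_j}$ maps $(\alpha,\beta,\zeta)$ to the horizontal position vector
$$(e^{i\theta_j}-1)\beta-i\alpha(\hat q_j-q_j).$$
On $\mathfrak s$, we have $\mathrm{Ad}_{h_k}-\mathrm{Ad}_{\tau_k}=\mathrm{Ad}_{\tau_k}(\mathrm{Ad}_{\tilde E}-I)$. By (2), $\mathrm{Ad}_{\tilde E}-I$ maps a unit vector of $\mathfrak s$ to the sum of three vectors:

- an element of $\mathfrak s$ of size $O(|\theta_k|)$;
- a horizontal position of size $O(|z_k|)$;
- a vertical position of size $O(|\hat q_k-q_k|)$.

With (17), (23) and (24), this gives $\sigma(\hat M-M)=\Lambda_0+\Lambda_h+\Lambda_z$, where
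$$\|P^{-1/2}\Lambda_0\|=O_P(s),\qquad\|\Lambda_h\|=O_P(s^2L),\qquad\|\Lambda_z\|=O_P(s\sigma D).\tag{27}$$
The ranges of $\Lambda_h$ and $\Lambda_z$ consist of horizontal and vertical positions, respectively.

Since $\max_jm_j\le(\sum_jm_j^2)^{1/2}$, Lemma 1 gives $\|\hat\Sigma-\Sigma\|=O_P(s)$. Let $\Pi\succeq P$ be any matrix, possibly random. Then $\sigma\|\Pi^{-1/2}M\|\le C$, and expanding $\hat P-P$ gives
$$\|\Pi^{-1/2}(\hat P-P)\Pi^{-1/2}\|\le O_P(s)+C(\rho+\rho^2),\qquad\rho=\sigma\|\Pi^{-1/2}(\hat M-M)\|.\tag{28}$$

## C. Proof of Theorem 1

We use two standard facts about a real polynomial $Y\ne0$ of degree at most two in a Gaussian vector. Both hold with constants independent of the dimension.

- For every $p\ge2$, $(\mathbb E|Y|^p)^{1/p}\le C_p\|Y\|_2$ (Janson 1997, Chapter 5).
- For every $\eta>0$, $\Pr(|Y|\le\eta\|Y\|_2)\le C\sqrt\eta$ (Carbery and Wright 2001).

### C.1. The Bounds and Sufficiency

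By Lemma 3, $\xi-\xi^0$ is the sum of $R_0$, a horizontal position of size $O_P(s^2L)$, and a vertical position of size $O_P(s\sigma D)$. By (17), its $P$-norm is $O_P(s+sL/W+\sigma D)=O_P(\varepsilon)$.

In the same way, (27) gives $\rho=O_P(\varepsilon)$ in (28) with $\Pi=P$. This proves (a). Since $s\le\varepsilon$, it also proves the "if" part of (b).

### C.2. Necessity

Suppose (7) holds. By compactness of the unit sphere, every deterministic sequence of nonzero linear functionals $\ell$ satisfies
$$\frac{\ell\xi}{(\ell P_*\ell^\top)^{1/2}}\Rightarrow\mathcal N(0,1),\qquad\frac{\ell\hat P\ell^\top}{\ell P_*\ell^\top}\to1\ \text{ in probability}.\tag{29}$$

First let $\ell$ be the yaw component. Since $|\ell\xi|\le\pi$, the first limit forces $\ell P_*\ell^\top\to0$. On the other hand, $\ell\hat My$ is the sum of the yaw components of $y_1,\dots,y_k$. So $\ell\hat P\ell^\top\ge cs^2$ on $\mathcal E$. The assumption $\sigma^2\log k\to0$ gives $\Pr(\mathcal E)\to1$. Hence $s\to0$, and Section B applies.

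Now suppose that $\varepsilon$ is bounded away from zero along a subsequence. After passing to a further subsequence, one of the following two cases holds.

*Case 1: $sL/W$ is bounded away from zero.* Then $W=O(sL)$ along the subsequence, and $L\to\infty$. Let $\ell$ be the coordinate $\operatorname{Re}\beta$ in (17). Put $\varrho=s^2L$ and $Y=(\ell\xi^0+Q_h)/\varrho$. We have $\|\ell\xi^0\|_2\le CsW$, and Lemma 3 gives
$$\ell\xi/\varrho=Y+O_P(W/L+s).$$

*Case 2: $\sigma D$ is bounded away from zero.* Let $\ell$ be the coordinate $\zeta$ in (17). Put $\varrho=s\sigma D$ and $Y=(\ell\xi^0+Q_z)/\varrho$. We have $\|\ell\xi^0\|_2\le Cs$, and Lemma 3 gives
$$\ell\xi/\varrho=Y+O_P\big(s/(\sigma D)+s\big).$$

In both cases $\ell\xi/\varrho-Y\to0$ in probability. By Lemma 4, $Y=v^\top g+g^\top Ag$ with $\|Y\|_2$ bounded and $\|A\|\ge c$.

Diagonalize $A$, with eigenvalues $a_n$. For small $t$,
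$$\log\mathbb Ee^{tY}=\sum_n\Big(-\tfrac12\log(1-2a_nt)+\frac{v_n^2t^2}{2(1-2a_nt)}\Big).$$
So the fourth cumulant of $Y$ is $48\sum_n(a_n^4+a_n^2v_n^2)\ge48c^4$.

Every moment of $Y$ is bounded along the sequence. Hence a subsequence converges in law together with all its moments. The limit has a positive fourth cumulant, so it is neither constant nor Gaussian.

But by (29), a deterministic rescaling of $\ell\xi/\varrho$ converges to $\mathcal N(0,1)$. By the convergence of types theorem, two nondegenerate limits under deterministic rescalings differ only by an affine map. This contradiction proves (b).

### C.3. Divergence of the NEES

Let $\ell v$ be the vertical position component of $\mathrm{Ad}_{h_k}^{-1}v$. This random functional involves only the pose components of $v$. By Cauchy–Schwarz, the pose NEES is at least $(\ell\xi)^2/(\ell\hat P\ell^\top)$.

By (10), $\ell\hat My$ is the sum of the height components of $y_1,\dots,y_k$. So $\ell\hat P\ell^\top\le Cs^2$ on $\mathcal E$.

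Since $h_k=\tau_k\tilde E$, equation (2) shows that $\ell\xi$ is the height component of (26) plus the vertical part of $\varphi\times\tilde p$. The former is $z_k+Q_z+O_P(s^2\sigma D)$. The latter is $-2Q_z+O_P(s^2\sigma D)$. Therefore
$$\frac{\ell\xi}{s\sigma D}=-\frac{Q_z}{s\sigma D}+O_P\Big(s+\frac1{\sigma D}\Big).$$
By Lemma 4 and the Carbery–Wright inequality, for each $\eta>0$ the pose NEES exceeds $c\eta^2\sigma^2D^2$ with probability at least $1-C\sqrt\eta-o(1)$. This proves (c). ∎

## D. Proof of Theorem 2

The quantity $\gamma_h$ is $S_{\theta\theta}$ times the trace of a Schur complement. So $\gamma_h$ and $\gamma_z$ are both monotone in $\hat P$ for the positive semidefinite order, and both are homogeneous of degree two.

Since $\hat\Sigma\asymp I$, replacing $\hat P$ by $\sigma^2\hat M\hat M^\top$ changes them only by constant factors. Computing with (2) and (5), and writing $\hat q_{\rm av}$ for the mean of the $\hat q_j$, we find
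$$\gamma_h\asymp s^4\Big(2+\frac1k\sum_j|\hat q_j-\hat q_{\rm av}|^2\Big),\qquad\gamma_z\asymp\sigma^2s^2\Big(2+\frac1k\sum_j|\hat q_j-\hat q_k|^2\Big).$$
By (23) and (24), the square roots of the two brackets differ from their values on the true path by $O_P(sL)$ and $O_P(sD)$. Since $s\to0$, with probability tending to one,
$$\gamma_h\asymp s^4L^2,\qquad\gamma_z\asymp s^2\sigma^2D^2.\tag{30}$$

Put $\Pi=P+\kappa\Gamma$. A horizontal position vector $v$ satisfies $\|v\|_\Pi\le|v|/\sqrt{\kappa\gamma_h}$, and a vertical one satisfies $\|v\|_\Pi\le|v|/\sqrt{\kappa\gamma_z}$. Lemma 3 and (27) then give
$$\|\xi-\xi^0\|_\Pi=O_P(s+\kappa^{-1/2}),\qquad\sigma\|\Pi^{-1/2}(\hat M-M)\|=O_P(s+\kappa^{-1/2}).$$
Since $\hat P^+-\Pi=\hat P-P$, equation (28) shows that $\Pi^{-1/2}\hat P^+\Pi^{-1/2}\to I$ in probability. Using $\Pi\succeq P$, we obtain
$$\|\xi\|_{\hat P^+}\le(1+o_P(1))\big(\|\xi^0\|_P+o_P(1)\big).$$
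As $\|\xi^0\|_P^2\sim\chi_{15}^2$, the coverage bound follows.

Finally, (17) and (30) give $\|P^{-1/2}\kappa\Gamma P^{-1/2}\|\le C\kappa\varepsilon^2$ with probability tending to one. If $\kappa\varepsilon^2\to0$, Theorem 1(a) therefore yields (7) for $\hat P^+$, with $P_*=P$. ∎

## E. A Uniformly Observable Configuration

Consider a stereo rig with fixed camera and IMU rates, on any path with bounded speed and acceleration. Let each block $j\ge2$ contain three uniformly noncollinear landmarks. They are anchored in frame $j-1$ and seen by both cameras in frames $j-1$ and $j$, at depths in a fixed compact range.

Let the attitude repeat a fixed slow cycle. During the cycle it is held for two steps at each of $R_1,R_2,R_3$, where $R_1^\top R_2$ and $R_1^\top R_3$ are nontrivial rotations about different axes.

Take a stretch of fixed length that contains a full cycle. Consider a perturbation annihilated by the true Jacobians of all factors created after its first step.

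1. The stereo rows fix the landmarks and the relative poses. So the poses undergo a common infinitesimal rigid motion, with some rotation vector $\varphi$.
2. The bias rows make the bias perturbation constant.
3. The rotation rows give $\delta b_g=0$. Indeed, for slow rotation the derivative of the integrated rotation with respect to the gyroscope bias is invertible.
4. Eliminating velocity from the IMU rows of each hold gives $\varphi\times\mathbf g=-R_n\delta b_a$ for $n=1,2,3$, where $\mathbf g$ is gravity. So $\delta b_a$ is fixed by two rotations with different axes, and it vanishes. Hence $\varphi$ is vertical.
5. After subtracting a vector in the span of $N$, the position and velocity rows force the velocity perturbations to vanish.

Thus these rows determine the relative coordinates $y_j$ of all blocks of the stretch after the first. The local motions and landmarks range over a compact set, so the corresponding singular value bound is uniform.

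The blocks of the initial stretch are determined, with bounded constants, by the prior and the IMU and stereo rows. Summing the squared bounds over all stretches counts each factor boundedly many times. This proves (A4).
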